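# Exponential Ensemble Sizes in Triplet-Based Plateau Search: Nearly Matching Bounds for One-Feature Random Forests Scored by Out-of-Bag AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

Plateau search chooses the number of trees in a Random Forest by testing whether out-of-bag scores at neighboring points of a geometric grid, with scale factor $\mathrm{sf}$, agree within a relative tolerance $\varepsilon$. Under a Gaussian model for the score differences, Dukhovny and Lange (2026) place its stationary regime at $O(\varepsilon^{-2})$ trees.

This paper replaces that model by an actual forest: Breiman's, fully grown on one continuous feature and scored by the out-of-bag area under the ROC curve (AUC). For small $\varepsilon$, an explicit distribution depending on $\varepsilon$ drives the stationary ensemble size beyond $\mathrm{sf}^{\,0.231/\varepsilon}$, with high probability, at every sample size $n\ge\varepsilon^{-7}$. The constant is nearly optimal: as $n\to\infty$, no distribution drives the search beyond grid level $0.233/\varepsilon$.

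Fixed distributions are also classified, with $n\to\infty$ before $\varepsilon\downarrow0$ and a sufficiently large initial ensemble. Growth in $1/\varepsilon$ is polynomially bounded exactly when the conditional class probability does not accumulate at $0$ or $1$. Every positive exponent occurs, and two shifted Gaussian classes already give superpolynomial growth.

## 1 Introduction

Consider binary classification from $n$ labeled observations. A Random Forest (Breiman, 2001) grows $T$ trees on independent bootstrap samples. Each observation can be scored by the trees that omitted it, which gives an out-of-bag (OOB) score $S_T$ for the forest. Because cost is proportional to $T$, one would like to stop adding trees once this score has leveled off.

The plateau search of Porvatov et al. (2026) does so without a preset maximum. Each trial compares the scores at $B/\mathrm{sf}$, $B$ and $B\cdot\mathrm{sf}$ trees. The central size $B$ moves down the grid when both relative differences are at most $\varepsilon$, and up when both exceed it. Dukhovny and Lange (2026) model this as a birth–death chain and obtain a stationary center $B_*=O(\varepsilon^{-2})$. They assume that, given the data, the mean score converges at rate $T^{-\gamma}$ with $\gamma>1/2$, and that score differences are approximately Gaussian with variance of order $1/T$.

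The natural improvement would be to derive such a law from the forest itself. This paper shows how far that is possible for fully grown trees on one feature, when the score is the AUC, a metric used in the experiments of Porvatov et al. (2026). The chain is analyzed with its exact transition probabilities.

The obstruction has a simple origin. A tree consults the $k$th nearest neighbor of an observation with probability of order $e^{-k}$, so $T$ trees consult only about $\log T$ neighbors. One step on the grid adds about $\log\mathrm{sf}$ of them. Where positive labels occur at a small rate $p$, many observations are tied at zero votes, and each new neighbor breaks such a tie with probability $p$. The AUC can therefore gain order $p$ per step for order $1/p$ steps. Taking $p$ proportional to $\varepsilon$ keeps the search climbing to exponentially many trees.

There are three contributions, all for this forest and score. First, for small $\varepsilon$ and large samples, the worst-case stationary level is shown to lie between $0.231/\varepsilon$ and $0.233/\varepsilon$. The lower bound needs only polynomially many observations. Second, for a fixed distribution, with $n\to\infty$ taken first, every law $B\asymp\varepsilon^{-a}$ with $a>0$ is realized. Third, in the same limit and for a large initial size, the distributions with polynomially bounded growth are characterized.

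Section 2 discusses earlier work. Section 3 derives the limiting score curve and estimates its increments. Section 4 locates the stationary distribution, and Section 5 considers consequences and limitations. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Convergence in the Number of Trees

For majority voting, Lopes (2020) and Cannings and Samworth (2017) prove an $O(1/T)$ bias in the error rate when the limiting vote fraction has a sufficiently regular distribution. Hernández-Lobato et al. (2013) use the density of that fraction to estimate a sufficient ensemble size. Probst and Boulesteix (2018) observe that the expected AUC need not be monotone in $T$, but give no rate for it. Papadopoulos et al. (2018) note, for nearest neighbor classifiers, that coarsely quantized votes distort the AUC.

### 2.2 Forests on One Feature

A fully grown forest on one feature is known to be a bagged nearest neighbor rule (Biau et al., 2008). Chetverikov et al. (2026) recall this identity and prove inconsistency in $n$ for all fixed node sizes. The nearly geometric weights of bagged nearest neighbors are studied by Hall and Samworth (2005) and Biau et al. (2010). The logarithmic number of distinct values in a geometric sample, with its small periodic correction, is also classical (see Louchard et al., 2005). These ingredients are borrowed here, and Lemma B is an explicit version of the last one.

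### 2.3 Position of This Work

The closest result is the $O(\varepsilon^{-2})$ law of Dukhovny and Lange (2026), whose birth–death formulation and local-balance argument are reused. That law is conditional on their score model and is not contradicted. The present results show that, for the forest and score considered, the best distribution-free replacement is exponential in $1/\varepsilon$. The main new tool is an estimate of AUC increments that is uniform in the local class probabilities.

## 3 Plateau Search on an Actual Forest

### 3.1 Forest, Score, and Update Rule

A distribution $P$ of $(X,Y)\in\mathbb R\times\{0,1\}$ is called *admissible* if $X$ has no atoms and $0<\mathbb P(Y=1)<1$. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$. The data $D$ consist of $n$ independent draws, of which $n_+$ are positive and $n_-$ negative.

Each tree uses a bootstrap sample of size $n$ and splits midway between consecutive in-bag values until all leaves are pure. Every leaf is then a union of nearest neighbor cells. Hence the tree predicts the label of the nearest in-bag observation, whatever the splitting criterion.

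Among the first $T$ trees, let $M_i$ count those that omit observation $i$, and let $N_i$ count those that omit it and predict $1$ for it. The OOB AUC is

$$
S_T=\frac12+\frac1{2n_+n_-}\sum_{Y_i=1,\;Y_{i'}=0}\operatorname{sgn}(N_iM_{i'}-N_{i'}M_i).
$$

Thus vote fractions are compared, and a pair with an undefined fraction counts as a tie. If one class is absent, set $S_T=1/2$.

Fix $\mathrm{sf}>1$, a tolerance $0<\varepsilon<1$, and an integer $T_0\ge10\,\mathrm{sf}\max\{1,1/\log\mathrm{sf}\}$. The choice $T_0=100$ qualifies for both $\mathrm{sf}=1.5$ and $\mathrm{sf}=2$. Put

$$
T_j=\lceil T_0\,\mathrm{sf}^{\,j}\rceil,\qquad L_j=\log T_j,\qquad j\ge-1 .
$$

At level $j\ge0$, the central size is $B=T_j$, and a fresh forest of $T_{j+1}$ trees is grown on $D$. The left and right tests pass when, respectively,

$$
|S_{T_j}-S_{T_{j-1}}|\le\varepsilon S_{T_j},\qquad |S_{T_{j+1}}-S_{T_j}|\le\varepsilon S_{T_j}.
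$$

Two failures move the chain right. Two passes move it left, except at level $0$, where it stays. The original and modified rules of Dukhovny and Lange (2026) differ only on a mixed outcome, and all results below hold for both. The shift probabilities given $D$ are denoted by $p_j^+$ and $p_j^-$.

### 3.2 The Limiting Score Curve

Rank the sample by distance from an observation, giving that observation rank $0$. As $n\to\infty$, the smallest in-bag rank equals $k\ge0$ with probability $w_k=(1-e^{-1})e^{-k}$. Given that the observation is out of bag, the probabilities become $v_k=ew_k$ for $k\ge1$. A sequence $y$ of neighbor labels therefore produces the vote probability

$$
z(y)=\sum_{k\ge1}v_ky_k .
$$

Since $\sum_{l>k}v_l=e^{-k}$, two sequences that first differ at position $k$, with $y_k=1$, satisfy

$$
z(y)-z(y')\ge(e-2)e^{-k}. \tag{1}
$$

Let $M\sim\mathrm{Bin}(T,1/e)$ and $N\mid M\sim\mathrm{Bin}(M,z)$. Let $(M',N')$ be an independent pair built from $z'$. Define

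$$
F_T(z,z')=\mathbb E\operatorname{sgn}(NM'-N'M),\qquad
\phi_T(u,u')=\mathbb E\,F_T\bigl(z(y),z(y')\bigr),
$$

where $y$ and $y'$ are independent i.i.d. Bernoulli sequences with parameters $u$ and $u'$. Both functions change sign when their arguments are swapped, and also when each argument is replaced by one minus itself. Set

$$
\theta=u(1-u')+u'(1-u),\qquad r=(u-u')/\theta\in[-1,1].
$$

Thus $\theta$ is the probability that the two sequences differ at a given position. Inside expectations, $u$ and $u'$ are taken to be independent copies $\eta,\eta'$ of $\eta(X)$, and $r=0$ when $\theta=0$.

**Proposition 1 (Limiting score curve).** *For admissible $P$ and fixed $T$, the score $S_T$ converges in probability as $n\to\infty$ to*

$$
A_T=\frac{\mathbb E[\theta(1+r\phi_T)]}{2\,\mathbb E\theta}. \tag{2}
$$

*Moreover, $r\phi_T\ge0$, so $1/2\le A_T\le1$.*

The large-sample behavior of the tests is governed by the relative increments

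$$
\delta_j=|A_{T_{j+1}}-A_{T_j}|\,/A_{T_j}.
$$

### 3.3 Score-Increment Asymptotics

A convergence rate for $A_T$ is not enough to locate the chain, since a single flat step can trap it. Each increment must be controlled.

**Proposition 2 (Uniform increment estimate).** *There are constants $C$, $T^*$ and $\theta_0\in(0,1/3)$, depending only on $\mathrm{sf}$, with the following properties.*

*(i) If $\theta>0$, then $|\phi_T-r|\le CT^{-\theta/3}$ for all $T\ge1$.*

*(ii) If $0<\theta\le\theta_0$ and $T_j\ge T^*$, then $\phi_{T_{j+1}}-\phi_{T_j}=(u-u')\Psi$, where, with $L=L_j$,*

$$
0.999\log(\mathrm{sf})\,e^{-(\theta+2\theta^2)L}\le\Psi\le1.001\log(\mathrm{sf})\,e^{-\theta L}+C\theta^2Le^{-\theta L/2}. \tag{3}
$$

The leading term in (3) comes from ties between unanimous votes. The last term accounts for two nonzero vote probabilities that are too close to be distinguished. Its contribution is nonnegative up to negligible errors, which makes the lower bound valid however large $\theta L$ is.

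Part (i) implies that $A_\infty=\lim_T A_T$ exists. Substituting both parts into (2) gives, for $T_j\ge T^*$,

$$
\begin{aligned}
A_{T_{j+1}}-A_{T_j}&\ge c\,\mathbb E\bigl[(\eta-\eta')^2e^{-2\theta L_j}\bigr]-CT_j^{-\theta_0/3},\\
|A_{T_{j+1}}-A_{T_j}|&\le C\,\mathbb E\bigl[\theta^2e^{-\theta L_j/4}\bigr]+CT_j^{-\theta_0/3},
\end{aligned}\tag{4}
$$

where $c,C>0$ now depend on $P$ and $\mathrm{sf}$.

## 4 Location of the Stationary Distribution

### 4.1 Existence and Localization

The stationary distribution $\pi$ depends on $D$. It is said to *concentrate* on a set of levels if the mass of that set tends to one in probability as $n\to\infty$, with $P$ and $\varepsilon$ fixed.

Letting $n$ grow is necessary for any growth law in $\varepsilon$. On fixed data, AUC differences are multiples of $1/(2n_+n_-)$, so the chain stops depending on $\varepsilon$ below that value.

**Proposition 3 (Existence and localization).** *Let $P$ be admissible. Almost surely, the chain has a unique stationary distribution $\pi$. For every integer $J\ge0$:*

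*(i) If $\delta_j>\varepsilon/(1-\varepsilon)$ for $-1\le j\le J$, then $\pi$ concentrates on $\{j\ge J\}$.*

*(ii) If $\delta_j<\varepsilon/(1+\varepsilon)$ for all $j\ge J-1$, then $\pi$ concentrates on $\{j\le J\}$.*

### 4.2 Step Distributions

For $d,p\in(0,1)$, let $P_{d,p}$ have $X$ uniform on $[0,1]$ and $\eta(x)=p\,\mathbf 1\{x\le d\}$. Let $R_T$ be the number of distinct nonzero values in $T$ independent draws from $(w_k)_{k\ge0}$. Put

$$
Z_T=\mathbb E(1-p)^{R_T},\qquad \alpha_T=1-(1-e^{-1})^T,\qquad \lambda=\frac{1-d}{1-dp},
$$

$$
\Delta_j=\sum_{k\ge1}\bigl[(1-w_k)^{T_j}-(1-w_k)^{T_{j+1}}\bigr].
$$

The quantity $\Delta_j$ is the expected number of new neighbors consulted in one grid step. Lemma B in the appendix shows that

$$
|\Delta_j-\log\mathrm{sf}|\le7\cdot10^{-4}\log\mathrm{sf}+4/T_j. \tag{5}
$$

In particular, the condition on $T_0$ ensures $\alpha_{T_j}\Delta_j\ge\frac12\log\mathrm{sf}$ at every level.

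**Proposition 4 (Every exponent occurs).** *Under $P_{d,p}$,*

$$
A_T=\frac12+\frac\lambda2\alpha_T(1-Z_T),\qquad Z_T\ge(1-p)^{1+\log T}, \tag{6}
$$

$$
\delta_j\ge\lambda\,\alpha_{T_j}\,p\,\Delta_j\,\frac{b_j}{2-b_j},\qquad\text{where } b_j=(1-p)^{1+L_{j+1}}. \tag{7}
$$

*Let $\gamma=-\log(1-p)$. There are $c,C>0$, independent of $\varepsilon$, such that for all small $\varepsilon$ the stationary distribution concentrates on $\{c\,\varepsilon^{-1/\gamma}\le B\le C\varepsilon^{-1/\gamma}\}$.*

The exponent $1/\gamma$ ranges over $(0,\infty)$. It exceeds $2$ whenever $p<1-e^{-1/2}\approx0.39$, and it is about $9.5$ for $p=0.1$.

Inequality (7) can also be evaluated at the usual settings $T_0=100$, $\mathrm{sf}=1.5$ and $\varepsilon=10^{-3}$. Take $d=0.01$ and $p=0.008$, and let $J$ be the first level with $T_J\ge10^{38}$. When $T_j<1000$, one has $\Delta_j\ge0.34$ and $b_j\ge0.93$. At the remaining levels $j\le J$, one has $\Delta_j\ge0.401$ and $b_j\ge0.487$. In both cases $\delta_j>0.00102$. By Proposition 3, the stationary distribution concentrates on ensembles of at least $10^{38}$ trees.

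### 4.3 The Worst Case

**Theorem 5 (Worst-case stationary level).** *There are $\varepsilon_0>0$ and $C$, depending only on $\mathrm{sf}$ and $T_0$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(i) Let $d=\varepsilon^2$ and $p=10\varepsilon/(3\log\mathrm{sf})$. Under $P_{d,p}$, for every $n\ge\varepsilon^{-7}$,*

$$
\mathbb E\,\pi\{j<0.231/\varepsilon\}\le C\sqrt\varepsilon .
$$

*Moreover, $A_\infty-A_T>0.23$ for every $T\le T_0\,\mathrm{sf}^{\,0.231/\varepsilon}$.*

*(ii) For every admissible $P$, the stationary distribution concentrates on $\{j\le0.233/\varepsilon\}$.*

Both constants come from

$$
c_*=\max_{t>0}\frac{t}{2e^t-1}=0.23196\ldots
$$

The small interval around $c_*$ absorbs rounding and the periodic error in (5). Step distributions are therefore extremal to within one percent on the level scale.

The last statement in (i) shows that the search is responding to real gains in the score. On this distribution, any selection rule that returns fewer trees loses more than $0.23$ of the limiting AUC.

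### 4.4 Fixed Distributions

The example in Theorem 5 varies with $\varepsilon$, but superpolynomial growth does not require this. Call $P$ *separated* if, for some $t>0$, almost surely $\eta(X)\in\{0,1\}\cup[t,1-t]$.

**Theorem 6 (Criterion for polynomial growth).** *Fix an admissible $P$.*

*(i) If $P$ is separated, there is $a<\infty$ such that $\pi$ concentrates on $\{B\le\varepsilon^{-a}\}$ for all small $\varepsilon$.*

*(ii) Suppose $P$ is not separated and $T_0$ is sufficiently large in terms of $P$ and $\mathrm{sf}$. Then, for every $a<\infty$, $\pi$ concentrates on $\{B\ge\varepsilon^{-a}\}$ for all small $\varepsilon$.*

*(iii) For the linear and Gaussian distributions in Table 1, with $T_0$ sufficiently large, $\pi$ concentrates on levels satisfying the stated relation as $\varepsilon\downarrow0$.*

| Distribution | Stationary ensemble size |
|---|---|
| Step distribution $P_{d,p}$ | $B\asymp\varepsilon^{-1/\gamma}$, with $\gamma=-\log(1-p)$ |
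| Equally likely classes $\mathcal N(\pm\mu/2,1)$, $\mu>0$ | $\log\log B\sim\mu\sqrt{\log(1/\varepsilon)}$ |
| $X$ uniform on $[0,1]$, $\eta(x)=x$ | $\log B\asymp\varepsilon^{-1/4}$ |
| Worst case at tolerance $\varepsilon$ | $B=T_j$ with $0.231/\varepsilon\le j\le0.233/\varepsilon$ |

*Table 1: Growth laws for the fully grown one-feature forest with OOB AUC, with $n\to\infty$ taken first.*

The two middle rows have balanced classes. Slow convergence thus does not need a globally rare class. It arises from regions in which one class is locally rare.

## 5 Discussion

The $O(\varepsilon^{-2})$ law balances the tolerance against randomness in the trees. In the setting studied here, that randomness averages out over the observations as $n$ grows, while the drift of the mean AUC remains. The step distributions show that this drift can decay more slowly than any prescribed power of $T$. Theorem 6 shows that even a smooth class probability does not guarantee a polynomial law.

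Any cost guarantee for plateau search that covers this forest and score must therefore restrict the distribution, depend on the sample size, or allow exponential dependence on $1/\varepsilon$. A practical implementation has reason to keep a computational cap alongside the tolerance.

Several limitations should be noted. The upper bounds and the classification are proved only for one feature, fully grown trees and the AUC. The other hyperparameters are frozen, whereas a complete tuning run might move away from fully grown trees. The upper bounds are limits in $n$ for each distribution, and the exponent $7$ in the lower bound has not been optimized. No estimate of the stationary variance is claimed. Whether the upper bound extends to forests on several features remains open.

## Appendix A. Proofs

Constants $c,C>0$ may change between occurrences. Distances between observations are almost surely distinct. Let $X_{i,l}$ and $Y_{i,l}$ be the feature and label at rank $l$ from observation $i$, and let $K_i$ be the smallest in-bag rank in a given tree. The *$k$-neighborhood* of $i$ consists of ranks $0,\dots,k$. It lies within $k$ places of $i$ in the sorted sample, so it meets at most $4k$ other $k$-neighborhoods.

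### A.1 Auxiliary Estimates

**Lemma A (Bootstrap ranks).** *Condition on $D$, and take at most four observations with disjoint $k$-neighborhoods, where $k^2/n\to0$. Compare their ranks $K_i$ with independent ranks of law $(w_l)_{l\ge0}$.*

*For any event determined by the values $\min\{K_i,k+1\}$ in one tree, the two probabilities agree up to a factor $1+O(k^2/n)$. The probabilities that the event occurs in none of $T$ trees differ by $O(k^2/n)$, uniformly in $T$. Under either law, a given observation has rank above $k$ in some tree with probability at most $Te^{-k}$.*

*Proof.* For $0\le k_i\le k+1$,

$$
\mathbb P(K_i\ge k_i\text{ for all }i)=\Bigl(1-\frac{\sum_ik_i}n\Bigr)^n=e^{-\sum_ik_i}\bigl(1+O(k^2/n)\bigr).
$$

Each atom is a signed sum of at most $16$ such terms, each bounded by a constant times the limiting probability of that atom. This proves the first claim. The second follows because the derivative of $(1-x)^T$ with respect to $\log x$ has absolute value at most $1$. The third is a union bound. ∎

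**Lemma B (New neighbors per step).** *Inequality (5) holds for all $j\ge-1$.*

*Proof.* Write $T=T_j\ge10$ and $T'=T_{j+1}$. We have $0\le e^{-Tw}-(1-w)^T\le Tw^2e^{-Tw}$. A unit-spaced sum of a nonnegative unimodal function is at most its integral plus its maximum, so

$$
\sum_k(Tw_k)^2e^{-Tw_k}\le1+4e^{-2}.
$$

Extend the formula for $w_k$ to all integers $k$. Then $\sum_{k\le0}e^{-Tw_k}\le0.1/T$. Hence $\Delta_j$ is within $2/T$ of

$$
\sum_{k\in\mathbb Z}(e^{-Tw_k}-e^{-T'w_k})=\int_{\log(Tw_0)}^{\log(T'w_0)}g(x)\,dx,
\qquad g(x)=\sum_{k\in\mathbb Z}e^{x-k}\exp(-e^{x-k}).
$$

The function $g$ has period $1$, and its $m$th Fourier coefficient is $\Gamma(1-2\pi\mathrm im)$. The identity $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh(\pi y)$ gives

$$
|g-1|\le2\sum_{m\ge1}\Bigl(\frac{2\pi^2m}{\sinh(2\pi^2m)}\Bigr)^{1/2}<7\cdot10^{-4}.
$$

Finally, $\mathrm{sf}\,(T-1)\le T'\le\mathrm{sf}\,T+1$ implies $|\log(T'/T)-\log\mathrm{sf}|\le1.1/T$. ∎

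**Lemma C (Comparison of two vote fractions).** *Let $\sigma^2=z(1-z)+z'(1-z')$. With an absolute constant $C$:*

*(i) If $z>z'$, then $1-F_T(z,z')\le C\sigma^2/\bigl(T(z-z')^2\bigr)+C/T$.*

*(ii) $|F_T(\tilde z,z')-F_T(z,z')|\le|\tilde z-z|\min\bigl\{T,\sqrt{T/(z(1-z))}\bigr\}$, and likewise in the second argument.*

*(iii) If $\sigma>0$, then $\bigl|F_T(z,z')-2\Phi\bigl(\sqrt{T/e}\,(z-z')/\sigma\bigr)+1\bigr|\le C/(\sigma\sqrt T)$, where $\Phi$ is the standard normal distribution function.*

*Proof.* The event $\{M,M'\ge T/(2e)\}$ fails with probability $O(1/T)$. On this event, given $M$ and $M'$, the difference $N/M-N'/M'$ has mean $z-z'$ and variance $\varsigma^2\in[\sigma^2/T,\,2e\sigma^2/T]$. Chebyshev's inequality gives (i).

The same difference is a sum of independent terms of range at most $2e/T$. By the Berry–Esseen theorem, its expected sign is $2\Phi((z-z')/\varsigma)-1+O(1/(\sigma\sqrt T))$. Also

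$$
\bigl|\log\bigl(\varsigma^2T/(e\sigma^2)\bigr)\bigr|\le|\log(eM/T)|+|\log(eM'/T)|,
$$

and the right side has expectation $O(T^{-1/2})$ on the event. Since $|\Phi(tx)-\Phi(x)|\le|\log t|$ for $t>0$, we obtain (iii).

By coupling, the total variation distance between $\mathrm{Bin}(M,\tilde z)$ and $\mathrm{Bin}(M,z)$ is at most $M|\tilde z-z|$. Their Kullback–Leibler divergence is at most $M(\tilde z-z)^2/(z(1-z))$, so Pinsker's inequality also bounds the distance by $|\tilde z-z|\sqrt{M/(2z(1-z))}$. Doubling and averaging over $M$ gives (ii). ∎

### A.2 Proof of Proposition 1

We use a standard consequence of Stone's lemma: for bounded measurable $\eta$ and fixed $l$, $\mathbb E|\eta(X_{1,l})-\eta(X_1)|\to0$ as $n\to\infty$ (Devroye et al., 1996, Lemma 5.4).

Fix $k$. With probability $1-O(k/n)$, observations $1,\dots,4$ have disjoint $k$-neighborhoods. Given the features, the labels in these neighborhoods are independent. By the cited fact, they can be coupled, with probability tending to one, to conditionally independent labels with parameter $\eta(X_i)$ throughout neighborhood $i$.

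Apply Lemma A and then let $k\to\infty$. The triples $(Y_i,M_i,N_i)$, $i\le4$, converge in law to four independent copies of the following triple. Given $X$, the label $Y$ is Bernoulli$(\eta(X))$, and $(M,N)$ is generated independently as in Section 3.2 with $u=\eta(X)$.

By exchangeability, the average of $Y_i(1-Y_{i'})\operatorname{sgn}(N_iM_{i'}-N_{i'}M_i)$ over ordered pairs has variance tending to zero. Its mean tends to

$$
\mathbb E[\eta(1-\eta')\phi_T]=\tfrac12\mathbb E[(\eta-\eta')\phi_T],
$$

where we used antisymmetry. Since $n_+n_-/n^2\to\mathbb E\theta/2$, formula (2) follows. Monotone coupling shows that $\phi_T$ is nondecreasing in $u$. Together with $\phi_T(u,u)=0$, this gives $r\phi_T\ge0$. ∎

For later use, let $Q_k$ be the fraction of positive–negative pairs whose neighbor labels agree at ranks $1,\dots,k$. The same argument shows that, in probability,

$$
Q_k\to\mathbb E[\theta(1-\theta)^k]/\mathbb E\theta. \tag{8}
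$$

### A.3 Proof of Proposition 2

**Part (i).** Put $L=\log T$, and let $k$ be the first position at which $y$ and $y'$ differ. By (1), that position determines $\operatorname{sgn}(z(y)-z(y'))$, so this sign has mean $r$. We have $\mathbb P(k>L/3)\le eT^{-\theta/3}$. When $k\le L/3$, inequality (1) and Lemma C(i) put $F_T$ within $CT^{-1/3}$ of the sign. This proves (i).

**Part (ii).** Write $T=T_j$, $T'=T_{j+1}$ and $G=F_{T'}-F_T$. Take $T^*$ large enough that $\sqrt{\mathrm{sf}}\le T'/T\le\mathrm{sf}^2$. The case $u=u'$ is trivial, so assume $u\ne u'$.

The number $\theta$ is at least each of $\min\{u,1-u\}$, $\min\{u',1-u'\}$ and $|u-u'|$. As $\theta<1/3$, symmetry lets us assume $u,u'\le\theta$. Put

$$
q_0=(1-u)(1-u'),\qquad q_1=uu'\le\theta^2,\qquad\rho=q_0+q_1=1-\theta .
$$

For small $\theta_0$,

$$
e^{-1/8}\le e^{-\theta-2\theta^2}\le q_0\le\rho\le e^{-\theta}. \tag{9}
$$

*Step 1: decomposition at the first disagreement.* Let $\omega\in\{0,1\}^{k-1}$ be the common prefix before the first disagreement. Give it the weight $W(\omega)=\prod_lq_{\omega_l}$. For infinite tails $\zeta,\zeta'$, define

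$$
H_\omega(\zeta,\zeta')=G\bigl(z(\omega1\zeta),z(\omega0\zeta')\bigr).
$$

Let $h_\omega(u,u')$ be its mean under Bernoulli tails with parameters $u,u'$, and put $G_\omega=h_\omega(0,0)$. Antisymmetry gives

$$
\phi_{T'}-\phi_T=\sum_\omega W(\omega)\bigl[u(1-u')h_\omega(u,u')-u'(1-u)h_\omega(u',u)\bigr].
$$

For each digit of either tail, take the largest change in $H_\omega$ caused by flipping that digit, and let $I_\omega$ be the sum of these changes. The function $H_\omega$ is continuous. Coupling the tails digit by digit therefore shows that $h_\omega$ is $I_\omega$-Lipschitz in the maximum norm. The bracket above equals

$$
(u-u')h_\omega(u,u')+u'(1-u)\bigl[h_\omega(u,u')-h_\omega(u',u)\bigr].
$$

Consequently,

$$
\Psi=\sum_\omega W(\omega)(G_\omega+e_\omega),\qquad|e_\omega|\le2\theta I_\omega. \tag{10}
$$

*Step 2: a critical position for each prefix.* If $\omega$ is constant or empty, set $k_\omega=L$. Every extension of such a prefix has $z(1-z)\le e^{1-k}$.

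Otherwise, let $m\in[2,k-1]$ be the first position at which $\omega$ differs from its first digit, and set $k_\omega=(L+m)/2$. Every extension then has $v_m\le\min\{z,1-z\}\le e^{1-m}$, so $z(1-z)\asymp e^{-m}$.

Put $x=e^{k_\omega-k}$. By (1) and Lemma C(i), $|H_\omega|$ is at most $C/x$ in the first case and at most $\min\{2,C/x^2\}\le C/x$ in the second. In both cases, Lemma C(ii) shows that flipping the $l$th digit of a tail changes $H_\omega$ by at most $Cxe^{-l}$. It also gives $|G_\omega|\le Cx$, because $G(z,z)=0$. Summing $C\min\{xe^{-l},1/x\}$ over $l$, we obtain

$$
|G_\omega|+I_\omega\le C\min\{x,x^{-1/2}\}\le Ce^{-|k-k_\omega|/2}. \tag{11}
$$

*Step 3: constant prefixes.* Consider $\omega=0^{k-1}$ with $k\ge1$. Since $F_T(v_k,0)=\alpha_T[1-(1-w_k)^T]$, the terms $G_\omega$ sum to $\Delta_j+O(1/T)$. By (9),

$$
|q_0^{k-1-L}-1|\le C\theta e^{|k-L|/4}.
$$

Together with (11), this shows that these prefixes contribute $q_0^L\bigl(\Delta_j+O(\theta+1/T)\bigr)$ to (10).

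The prefixes $1^{k-1}$ with $k\ge2$ contribute, in absolute value, at most

$$
C\sum_{k\ge2}\theta^{2(k-1)}e^{(k-L)/2}=O(\theta^2q_0^L).
$$

*Step 4: nonconstant prefixes.* For given $m<k$, their total weight is $\beta_m\rho^{k-1-m}$, where

$$
\beta_m=q_0^{m-1}q_1+q_1^{m-1}q_0\le3\theta^2q_0^m\le3\theta^2q_0^Le^{|m-L|/8}.
$$

If $m>L-2$, the sum of (11) over $k>m$ is at most $Ce^{-(m-L)/4}$. These values of $m$ contribute $O(\theta^2q_0^L)$ in total.

For $m\le L-2$, Lemma C(iii) approximates $G_\omega$, with error at most $Ce^{-(L-m)/2}$, by

$$
\widetilde G_\omega=2\Phi\bigl(t_\omega\sqrt{T'/T}\bigr)-2\Phi(t_\omega)\ge0,\qquad t_\omega\asymp x .
$$

The quantity $\widetilde G_\omega$ also obeys the upper bound in (11). Taking the geometric mean of the two bounds on the error gives

$$
|G_\omega-\widetilde G_\omega|\le Ce^{-(L-m)/4}e^{-|k-k_\omega|/4}.
$$

Thus replacing every such $G_\omega$ by $\widetilde G_\omega$ changes (10) by $O(\theta^2q_0^L)$.

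Fix $m\le L-2$ and put $\Lambda_m=\beta_m\rho^{(L-m)/2}$. Summing over prefixes with this $m$, and using (9) and (11), we find

$$
\sum W(\omega)\widetilde G_\omega\le C\Lambda_m,\qquad\sum W(\omega)|e_\omega|\le C\theta\Lambda_m .
$$

The position $k=\lceil(L+m)/2\rceil$ exceeds $m$. At this position $t_\omega\asymp1$, so $\widetilde G_\omega\ge c$. The first sum is therefore also at least $c\Lambda_m$. For sufficiently small $\theta_0$, it follows that

$$
0\le\sum W(\omega)(\widetilde G_\omega+e_\omega)\le C\Lambda_m\le C\theta^2\rho^{L/2}.
$$

There are at most $L$ such values of $m$. Altogether,

$$
\Psi=q_0^L\bigl(\Delta_j+O(\theta+1/T)\bigr)+E,\qquad0\le E\le C\theta^2L\rho^{L/2}.
$$

Now (5) and (9) give (3), after decreasing $\theta_0$ and increasing $T^*$. ∎

### A.4 Proof of Proposition 3

**Existence and uniqueness.** Put $\tau_k=\mathbb P(K_i\ge k)=(1-k/n)^n$, so that $\tau_{k+1}\le\tau_k/e$ for $k<n$. Given $D$ and $M_i$, the count $N_i$ is binomial with parameter

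$$
z_i=\tau_1^{-1}\sum_{k=1}^{n-1}(\tau_k-\tau_{k+1})Y_{i,k}.
$$

If the neighbor labels of $i$ and $i'$ first differ at rank $k$, then

$$
|z_i-z_{i'}|\ge(1-2/e)\tau_k>0. \tag{12}
$$

A positive and a negative observation have different numbers of positives among the remaining observations, so their sequences do differ. By the strong law, $S_T$ almost surely equals, for all large $T$, the AUC $S_\infty$ of the values $z_i$. Hence $p_j^-\to1$ and $p_j^+\to0$.

Moreover, $p_j^->0$ for all $j\ge1$, because the three scores coincide when all trees use the same bootstrap sample. A distribution is stationary for a birth–death chain exactly when $\pi_jp_j^+=\pi_{j+1}p_{j+1}^-$ for all $j$. These equations have a unique solution up to scale, and it is summable.

**Part (i).** Local balance gives $\pi_j\le\pi_j(1-p_j^+)+\pi_{j+1}(1-p_{j+1}^+)$. Summing over $j<J$,

$$
\pi\{j<J\}\le2\max_{0\le j\le J}(1-p_j^+). \tag{13}
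$$

Under the hypothesis, the limiting scores fail both tests strictly at levels $0,\dots,J$. By Proposition 1, the right side of (13) tends to zero in probability.

**Part (ii).** Here infinitely many levels must be controlled at once. For $n\ge2k$ we have $\tau_k\ge4^{-k}$ and $\tau_1\ge1/4$. By (12) and Chebyshev's inequality, a pair whose labels differ within the first $k$ ranks is ordered as in the infinite forest, except with probability $C_k/T$. The constant $C_k$ does not depend on $n$ or $D$. Thus

$$
\mathbb E\bigl[|S_T-S_\infty|\bigm|D\bigr]\le Q_k+C_k/T .
$$

Put $\xi=\varepsilon/200$. Choose $k$ so that the limit in (8) is below $\xi$. Then choose $j_1>J$ with $C_k/T_{j_1-1}\le\xi$. With probability tending to one, $Q_k\le\xi$ and $\mathbb E[S_{T_{j_1}}\mid D]\ge1/2-\xi$, whence $S_\infty\ge1/2-3\xi$.

On this event, consider any level $j\ge j_1$. Markov's inequality puts all three scores within $\varepsilon/8$ of $S_\infty$ with conditional probability at least $3/4$. The two differences are then at most $\varepsilon/4$ and the central score exceeds $1/4$, so both tests pass.

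At the finitely many levels $J\le j<j_1$, the limiting scores pass both tests strictly, and Proposition 1 applies. Hence $p_J^+\to0$ in probability, and with probability tending to one, $p_j^-\ge3/4$ for all $j>J$. Local balance then yields

$$
\pi\{j>J\}\le\tfrac43p_J^+\sum_{l\ge0}3^{-l}=2p_J^+ .
$$

This proves (ii). ∎

### A.5 Proof of Proposition 4

When $u=p$, no positive vote is cast exactly when all $R_T$ consulted neighbors are negative. This has probability $Z_T$, so $\phi_T(p,0)=\alpha_T(1-Z_T)$. Substitution into (2) gives the formula for $A_T$.

Fix $k\ge1$. Whether or not we condition on rank $k$ never being drawn, each draw equals $l\ge1$ with probability at most $w_l/(1-w_k)\le e^{-l}$. In both situations the mean of $R_t$ is at most

$$
\sum_{l\ge1}\min\{1,te^{-l}\}\le1+\log t .
$$

Jensen's inequality gives the bound on $Z_T$ in (6). It also gives

$$
\begin{aligned}
Z_t-Z_{t+1}&=p\sum_{k\ge1}w_k(1-w_k)^t\,\mathbb E\bigl[(1-p)^{R_t}\bigm|k\text{ not drawn}\bigr]\\
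&\ge p(1-p)^{1+\log t}\sum_{k\ge1}w_k(1-w_k)^t .
\end{aligned}
$$

Summing over $T_j\le t<T_{j+1}$ yields $Z_{T_j}-Z_{T_{j+1}}\ge p\,b_j\Delta_j$. Since $\alpha_T$ increases and $2A_{T_j}\le2-b_j$, we obtain (7). In particular, $\delta_j\ge cT_j^{-\gamma}$ at every level.

Conversely, conditioning on the first positive neighbor gives

$$
Z_T\le\sum_{k\ge1}p(1-p)^{k-1}e^{-Tw_k}\le CT^{-\gamma}.
$$

The last step holds because $\sum_{k\in\mathbb Z}e^{\gamma(L-k)}\exp(-w_0e^{L-k})$ is bounded in $L$. Therefore

$$
\delta_j\le2(A_\infty-A_{T_j})\le Z_{T_j}+1-\alpha_{T_j}\le CT_j^{-\gamma}.
$$

Both parts of Proposition 3 now apply and give the claimed concentration. ∎

### A.6 Proof of Theorem 5

**Part (i): the limiting curve.** Let $J=\lceil0.231/\varepsilon\rceil$. As $\varepsilon\downarrow0$, we have $\lambda=1-O(\varepsilon^2)$ and $b_J\to e^{-0.77}$. By (5), there is a fixed $j_1$ such that $\alpha_{T_j}\Delta_j\ge0.999\log\mathrm{sf}$ for $j\ge j_1$. For $j_1\le j\le J$ and small $\varepsilon$, inequality (7) gives

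$$
\frac{\delta_j}{\varepsilon}\ge\frac{0.999\cdot10/3}{2e^{0.77}-1}-o(1)>1.003 .
$$

For $-1\le j<j_1$, we have $b_j\to1$, so $\delta_j/\varepsilon\ge5/3-o(1)$. The limiting scores thus fail both tests at all levels $0,\dots,J$, with a margin of at least $c\varepsilon$.

For $T\le T_J$, formula (6) also gives

$$
A_\infty-A_T\ge\lambda Z_T/2\ge e^{-0.77}/2-o(1)>0.23 .
$$

**Part (i): finite samples.** Let $n_1$ count the features in $[0,d]$. Except with probability $O(\varepsilon^5)$, it lies between $n\varepsilon^2/2$ and $2n\varepsilon^2$. Condition on features with this property.

Grow one forest of $T_{J+1}$ trees, and put $k=\lceil L_{J+1}+1/\varepsilon\rceil=O(1/\varepsilon)$. For every $T\le T_{J+1}$,

$$
k^2/n+Te^{-k}=O(\varepsilon^5),\qquad 1/(n_1p)+k/n_1=O(\varepsilon^4).
$$

Fix such a $T$ and let $\chi_i=Y_i\mathbf 1\{N_i=0\}$. All but at most $k$ observations in $[0,d]$ have their $k$-neighborhood inside $[0,d]$. For two such observations with disjoint neighborhoods, condition on the labels, apply Lemma A, and average over the labels. This gives

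$$
\mathbb E\chi_i=p\bigl(Z_T+O(\varepsilon^5)\bigr),\qquad\mathbb E\chi_i\chi_{i'}=p^2\bigl(Z_T^2+O(\varepsilon^5)\bigr).
$$

The remaining $O(kn_1)$ off-diagonal pairs contribute at most $p^2$ each to the second moment of $\sum_i\chi_i$. The diagonal contributes at most $n_1p$. Hence

$$
\mathbb E\Bigl(\frac{\sum_i\chi_i}{n_1p}-Z_T\Bigr)^2=O(\varepsilon^4).
$$

The same calculation gives $\mathbb E(V_T-\alpha_T)^2=O(\varepsilon^4)$, where $V_T$ is the fraction of observations with $M_i>0$. Since $n_+$ is binomial, $\mathbb E(n_+/(n_1p)-1)^2=O(\varepsilon^4)$ as well.

Let $\xi$ be the fraction of observations that are positive or receive a positive OOB vote in the whole forest. At most $n_1+k$ neighborhoods meet $[0,d]$, so

$$
\mathbb E\xi\le(n_1+k)/n+T_{J+1}e^{-k}=O(\varepsilon^2).
$$

For an observation $i'$ not counted in $\xi$, the comparison with a positive observation $i$ has sign $\mathbf 1\{N_i>0\}\mathbf 1\{M_{i'}>0\}$. Therefore, when both classes are present,

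$$
S_T=\frac12+\frac12\Bigl(1-\frac{\sum_i\chi_i}{n_+}\Bigr)V_T+O(\xi).
$$

Apply Chebyshev's inequality with threshold $\varepsilon^{5/4}$ at the $O(1/\varepsilon)$ grid points, and Markov's inequality once to $\xi$. Except with probability $O(\sqrt\varepsilon)$, we obtain $|S_{T_j}-A_{T_j}|=O(\varepsilon^{5/4})$ for all $-1\le j\le J+1$.

This error is smaller than the margin $c\varepsilon$, so both tests fail at every level $0,\dots,J$. Given $D$, each $1-p_j^+$ with $j\le J$ is at most the probability of the exceptional event. Taking expectations in (13) proves (i).

**Part (ii).** Write $L=L_j$. We claim that, for all $j$ beyond a threshold depending only on $\mathrm{sf}$ and $T_0$, and for all $(u,u')$ with $\theta>0$,

$$
|r|\,|\phi_{T_{j+1}}-\phi_{T_j}|\le\frac{0.2326\log\mathrm{sf}}{L}\,(1+r\phi_{T_j}). \tag{14}
$$

If $\theta\ge6(\log L)/L$, Proposition 2(i) bounds the left side by $CL^{-2}$. Since $r\phi_{T_j}\ge0$, inequality (14) follows.

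Otherwise, put $t=\theta L$. In this range $\theta\to0$ and $\theta^2L\to0$ uniformly as $j\to\infty$. Because $t^3e^{-t/2}$ is bounded, (3) bounds the left side of (14) by

$$
\frac{\log\mathrm{sf}}L\bigl(1.001\,r^2te^{-t}+O(1/L)\bigr).
$$

Let $j_0$ be the first level with $T_{j_0}\ge T^*$. Sum the lower bound in (3), using $r\phi_{T_{j_0}}\ge0$ and $L_i=i\log\mathrm{sf}+O(1)$. Uniformly in this range,

$$
r\phi_{T_j}\ge0.999\,r^2\sum_{i=j_0}^{j-1}\theta\log(\mathrm{sf})\,e^{-(\theta+2\theta^2)L_i}
=0.999\,r^2(1-e^{-t})+o(1).
$$

Since $r^2\le1$,

$$
\frac{r^2te^{-t}}{1+r^2(1-e^{-t})}\le\frac t{2e^t-1}\le c_* .
$$

As $1.001\,c_*/0.999<0.2325$, this proves (14).

Multiply (14) by $\theta$ and take expectations. Formula (2) and $L_j\ge j\log\mathrm{sf}$ give $\delta_j\le0.2326/j$ for all large $j$, uniformly in $P$. For small $\varepsilon$, Proposition 3(ii) applies with $J=\lfloor0.233/\varepsilon\rfloor$. ∎

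### A.7 Proof of Theorem 6

Because $1/2\le A_T\le1$, the quantity $\delta_j$ is within a factor of two of the absolute increment.

**Part (i).** If $P$ is separated with constant $t$, then almost surely $\theta=0$ or $\theta\ge t$. Proposition 2(i) gives $\delta_j\le CT_j^{-t/3}$. By Proposition 3(ii), any $a>3/t$ works.

**Part (ii).** By symmetry, assume that $\mathbb P(0<\eta<t)>0$ for every $t>0$. The interval $(0,t/2)$ then contains two disjoint subintervals of positive probability. Hence

$$
\mathbb E\bigl[(\eta-\eta')^2\mathbf 1\{\theta\le t\}\bigr]>0 .
$$

By (4), for every $t>0$ and all $T_j\ge T^*$,

$$
A_{T_{j+1}}-A_{T_j}\ge c_tT_j^{-2t}-CT_j^{-\theta_0/3},\qquad c_t>0 .
$$

Taking $t=\theta_0/12$ shows that every $\delta_j$ is positive once $T_0$ is large enough. Fix such a $T_0$. For any smaller $t$, we obtain $\delta_j\ge c_t'T_j^{-2t}$ at all large levels. Decreasing $c_t'$ extends this to all $j\ge-1$. Proposition 3(i) places $\pi$ on $\{B\ge c\,\varepsilon^{-1/(2t)}\}$, and $t$ can be arbitrarily small.

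**Part (iii).** Neither distribution is separated, so all $\delta_j$ are positive for large $T_0$. It remains to find their asymptotics. Write $L=L_j$.

Restrict the first expectation in (4) to $\eta\in[1/L,2/L]$ and $\eta'\in[3/L,4/L]$. This gives

$$
\delta_j\ge cL^{-2}\,\mathbb P(1\le L\eta\le2)\,\mathbb P(3\le L\eta\le4)-Ce^{-\theta_0L/3}. \tag{15}
$$

For the upper bound in (4), we use

$$
\mathbb P(\theta\le t)\le\mathbb P(\min\{\eta,1-\eta\}\le t)^2. \tag{16}
$$

When $\eta$ is uniform, (15) gives $\delta_j\ge cL^{-4}$ for large $j$. By (16), $\mathbb P(\theta\le t)\le4t^2$, so

$$
\mathbb E[\theta^2e^{-\theta L/4}]\le CL^{-2}\,\mathbb Ee^{-\theta L/8}\le CL^{-4}.
$$

Thus $\delta_j\asymp L_j^{-4}$.

For the Gaussian classes, $\eta(x)=1/(1+e^{-\mu x})$. Each event in (15) places $X$ in an interval of asymptotically constant length near $-(\log L)/\mu$. Each therefore has probability

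$$
\exp\Bigl\{-(1+o(1))\frac{(\log L)^2}{2\mu^2}\Bigr\}.
$$

The event $\min\{\eta,1-\eta\}\le(\log L)^3/L$ has a probability of the same form. Where $\theta>(\log L)^3/L$, the second integrand in (4) is at most $e^{-(\log L)^3/4}$, which is negligible. Combining (4), (15) and (16), we obtain

$$
\log(1/\delta_j)\sim(\log L_j)^2/\mu^2 .
$$

In both cases, the two parts of Proposition 3 give the relation in Table 1. ∎
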